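# Undecidability of Support Conditions for Non-negative Co-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic decomposition of Down and Mediano splits entropy into atoms whose signs do not depend on the probabilities. This suggests inferring the sign of an information quantity from the support of a distribution, for instance by excluding finitely many patterns of outcomes. We prove that no algorithm decides whether a given finite list of excluded patterns forces $I(X;Y;Z)\ge 0$. The inequality is fixed and there are only three variables, with finite but unbounded alphabets. The problem remains undecidable when the list forces $Z$ to be a function of $(X,Y)$ with at most five values. For such functions five is sharp. With at most four values, we characterise the supports on which the co-information is never negative by an explicit list of obstructions, and we show that the problem is decidable.

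## I. Introduction

Yeung's $I$-measure [1] represents entropies as measures of sets, at the price that some sets have negative measure. The first example is the co-information
$$I(X;Y;Z)=I(X;Y)-I(X;Y\mid Z),$$
which is usually read as redundancy when positive and as synergy when negative. Down and Mediano [2] refined the $I$-measure into logarithmic atoms, one for each set of at least two outcomes, and showed that an atom with $k$ outcomes has sign $(-1)^k$. Which atoms make up the co-information depends only on the support. In a sequel [3] they used this to find supports on which the co-information has a fixed sign, and they anticipated an algebraic characterisation of all such supports.

Rules of this kind have applications. Kaced, Romashchenko and Vereshchagin [4] proved that $H(Z|X)+H(Z|Y)\le H(Z)$, and hence $I(X;Y;Z)\ge0$, whenever the support avoids certain patterns of at most four outcomes. They deduced bounds on edge colourings and biclique covers. Which other finite lists of patterns would do? Could some calculus, based on atoms or on anything else, derive all of them?

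We show that it could not. It is undecidable whether a finite **support condition** forces $I(X;Y;Z)\geq 0$, even if $Z$ is a function of $(X,Y)$ with at most five values (theorem 13). For functions with at most four values we give a complete structural description of non-negative co-information (theorem 16), and the question becomes decidable (theorem 17).

Undecidability is known for conditional independence implication and conditional information inequalities, by work of Li [5] and of Kühne and Yashfe [6]. It has recently been obtained for unconditional linear inequalities [7]. In those problems the statement to be tested is part of the input and involves many variables. For three variables, every valid unconditional linear inequality follows from Shannon's [8]. Here the whole computation must therefore take place in the support of a single triple.

## II. Support Conditions

**Definition 1.** A **system** is a finite set $\Omega$ of triples $(x,y,z)$. A distribution on $\Omega$, with zero probabilities allowed, makes the coordinates into random variables $X,Y,Z$. We call $\Omega$ **redundant** if $I(X;Y;Z)\ge0$ for every such distribution. We call $\Omega$ a **gate** if $z$ is determined by $(x,y)$. Not every pair $(x,y)$ need occur.

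Subsets of redundant systems are redundant. For a gate we have
$$I(X;Y;Z)=H(Z)-H(Z|X)-H(Z|Y).\tag{1}$$
We draw a system as a bipartite graph, with an edge of **colour** $z$ from $x$ to $y$ for each outcome $(x,y,z)$. The **palette** of a vertex is the set of colours on its edges. Paths are written as words of colours.

**Definition 2.** A system **embeds** in $\Omega$ if injective relabellings of its three coordinates carry it onto a subset of $\Omega$. A **support condition** is a finite list $\mathcal F$ of systems, and $\Omega$ **satisfies** $\mathcal F$ if no member of $\mathcal F$ embeds in it. The condition is **valid** if every system satisfying it is redundant.

**Example 3.** The condition of [4] says that the palettes of an $X$-vertex and a $Y$-vertex never share two colours. A failure is witnessed by at most four outcomes, so this is a valid support condition. In contrast, the co-information of the path $aba$ is a single negative atom, so this path satisfies no valid condition.

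A **weighting** is a strictly positive distribution $w$ on a finite set containing the colours. Our first tool is a consequence of Gibbs' inequality. Labellings of this type were used by Lu and Man [9] to bound spectral radii of hypergraphs.

**Lemma 4 (Certificates).** *A gate is redundant if, for every weighting $w$, there are numbers $q_v(z)\ge0$ such that*
$$\sum_z q_v(z)\le1\ \text{ at every vertex } v,\qquad q_x(z)\,q_y(z)\ge w(z)\ \text{ for every outcome }(x,y,z).$$

By a **tree** we mean a gate whose graph is a tree in which adjacent edges have different colours. It **maps to** $\Omega$ if there is a colour-preserving graph homomorphism from it to $\Omega$. Given a root and a weighting, we define, starting from the leaves,
$$\rho_v=\sum_{u\text{ a child of }v}\frac{w(\text{colour of }vu)}{1-\rho_u}.\tag{2}$$

**Lemma 5 (Trees).** *A rooted tree is redundant if and only if, for every weighting, $\rho\le1$ at the root and $\rho<1$ elsewhere. If a tree maps to a redundant gate, then the tree is redundant.*

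## III. Construction of a Gate from a Program

We now build gates with five colours: $a,b,c$ and the two **bits** $0,1$.

**Definition 6.** A **network** $N$ is a finite set of **nodes**, one of which is the **start** $o$. Each node has one **arc** for each bit $i$. An arc is a **link** to a node, a **stub**, or a **hook**.

The gate $\Omega(N)$ has the nodes among its $X$-vertices. It has one path for each arc and one further path, the **loop**, at the start. All vertices of these paths other than nodes are new.

| Path | Colours, read from its node | Other end |
|---|---|---|
| link | $i\,b\,c\,a$ | the target node |
| stub | $i\,b\,c$ | a leaf |
| hook | $i\,b\,a$ | a leaf |
| loop | $a\,b\,c\,a$ | the start |

There is exactly one $Y$-vertex with palette $\{a,b\}$. It lies on the loop, and we call it $r$.

We write $a,b,c$ also for the weights of these colours, and $d\pi_0,d\pi_1$ for the weights of the bits, where $\pi_0+\pi_1=1$. Thus $a+b+c+d=1$. Put
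$$t=\frac{cd}{ab},\qquad \theta=\frac{d}{c+d}\Big(1-\frac ca\Big)<1,\qquad R(\xi)=\frac{d+ab\,\xi}{a+d},\qquad \Psi(\xi)=\frac{t\,\xi}{1-\xi}.$$
Along a path, (2) composes the maps $f_z(\rho)=z/(1-\rho)$. We write $f_{db}=f_d\circ f_b$, and so on.

**Lemma 7 (Transfer).** *For $\xi<1$ we have*
$$f_{dbca}(R(\xi))=R(\Psi(\xi)),\qquad f_{dbc}(0)=R(-t),\qquad f_{dba}(0)=R(\theta-t),$$
*and each $f_z$ is applied here to a number less than $1$. Moreover, $f_a(R(\xi))+f_{bca}(R(\xi))\le1$ if and only if $\xi\le0$.*

In the coordinate $\xi$, a stub supplies a deficit, a hook can supply a surplus, a link passes either on, and the loop tests the sign of the total.

**Definition 8.** In a network without directed cycles of links, the **values** of the nodes are defined by
$$\xi_v=\pi_0\zeta_{v,0}+\pi_1\zeta_{v,1},\qquad \zeta_{v,i}=\begin{cases}\Psi(\xi_u)&\text{if arc } i \text{ is a link to }u,\\ -t&\text{if it is a stub,}\\ \theta-t&\text{if it is a hook.}\end{cases}\tag{3}$$
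In an arbitrary network, replace $\theta$ by $1$ and iterate (3) from $\bar\xi^{(0)}_v=-t$. The limits $\bar\xi_v$ of the iterates $\bar\xi_v^{(m)}$ are the **upper values**.

On $(-\infty,1)$ the map $\Psi$ is increasing, exceeds $-t$, and fixes $\max(0,1-t)$. The iterates therefore increase and are bounded by $\max(0,1-t)<1$. The same bound holds for the values.

**Lemma 9.** *If $\bar\xi_o\le0$ for every weighting, then $\Omega(N)$ is redundant. If $N$ has no directed cycle and $\xi_o>0$ for some weighting, then $\Omega(N)$ is not redundant.*

**Definition 10.** We use three **terminal** nodes.

- Both arcs of $\ominus$ are stubs.
- Both arcs of $\odot$ link to one auxiliary node with two stubs.
- For each $i$, arc $i$ of $\oplus$ links to an auxiliary node whose arc $i$ is a stub and whose other arc is a hook.

A **program** of length $n$ is a network with layers $0,\dots,n$, followed by the auxiliary nodes. Layer $0$ is the start, layer $n$ consists of terminals, and both arcs of a node in an earlier layer link to the next layer. Its **bias** at $\pi$ is $P(\oplus)-P(\ominus)$, where the terminal is reached by reading $n$ independent bits with law $\pi$.

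By concavity,
$$\bar\xi_\oplus=t\Big(\frac{\pi_0}{t+\pi_0}+\frac{\pi_1}{t+\pi_1}-1\Big)\le A:=t\,\frac{1-2t}{1+2t}.\tag{4}$$

**Lemma 11 (Walk estimate).** *Let $G$ be a set of nodes with upper values at most $A$, such that every route along links from $o$ to a node with a hook meets $G$. Walk from $o$ by reading independent bits with law $\pi$, and stop on reaching $G$ or taking a stub. Let $P_n^+$ and $P_n^-$ be the probabilities of stopping in these two ways after exactly $n$ links.*

*If $t\ge\frac12$, then $\bar\xi_o\le0$. If $t<\frac12$, then*
$$\bar\xi_o\le\sum_{n\ge0}B_n\,(P_n^+-P_n^-),$$
*where the numbers $B_n=-\Psi^n(-t)$ satisfy $0<B_{n+1}\le B_n/2$.*

These lemmas determine the sign of the co-information over all distributions at once.

**Theorem 12.** *The gate of a program is redundant if and only if the bias is at most $0$ for every $\pi$.*

## IV. Deciding Validity

### A. Five colours

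We can now state the main result.

**Theorem 13.** *No algorithm decides whether a support condition is valid. This remains true for conditions which are satisfied only by gates with at most five colours.*

The proof assigns a program to each candidate solution of an instance of Post's correspondence problem, and excludes every small pattern which occurs in none of their gates. The difficulty is that a support condition cannot require an outcome to be present. It is therefore also satisfied by damaged programs, in which a false computation begins just after a missing edge. We arrange that the deficit from the first missing edge outweighs every surplus beyond it, for every choice of probabilities.

**Corollary 14.** *The valid support conditions are not recursively enumerable, so no sound calculus with mechanically checkable proofs derives all of them. No computable function of an invalid condition bounds the number of outcomes in its smallest counterexample.*

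**Remark 15.** The minimal atoms in the content of $I(X;Y;Z)$ have at most three outcomes [3, Theorem 24]. In a minimal atom with three outcomes, each pair agrees in a different coordinate, so the atom is a path of the form $aba$. The conditions in our proof exclude such paths. Theorem 13 thus holds even when the co-information is generated entirely by positive atoms.

### B. Four colours

With colours $a,b,c,d$ and $n\ge0$, define the paths
$$U_n=ba\,(dbca)^n\,dba,\qquad V_n=abca\,(dbca)^n\,dba.$$
Let $V_n'$ and $V_n''$ be obtained from $V_n$ by attaching a new edge of colour $c$ at its last vertex and at its last but one vertex, respectively. Writing $(P_1;P_2;P_3)$ for three paths joined at their first vertex, let
$$S_1=(a;\,cba;\,dba),\qquad S_2=(a;\,cb;\,dbacb),\qquad S_3=(a;\,cb;\,dbacd).$$

**Theorem 16.** *A gate with colours among $a,b,c,d$ is redundant if and only if none of the following trees, with its colours permuted in any way, maps to it:*

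1. *the path $aba$;*
2. *$U_n$, $V_n'$ or $V_n''$, for any $n\ge0$;*
3. *$S_3$, or a tree obtained by adding one edge to $S_1$ or $S_2$.*

The long obstructions are periodic, so they can be shortened without creating new small patterns. This shows that five colours are needed in theorem 13.

**Theorem 17.** *There is an algorithm which, given a support condition $\mathcal F$, decides whether every gate with at most four colours satisfying $\mathcal F$ is redundant. If not, there is such a counterexample with $O(k)$ outcomes, where $k\ge1$ bounds the sizes of the members of $\mathcal F$.*

## V. Conclusion

The sign of a logarithmic atom can be read from its size. For the sum of atoms which gives the co-information of three variables, we have shown that it is undecidable whether a finite rule about the support makes it non-negative. For gates the boundary is exact: the problem is decidable with four output values and undecidable with five. The undecidability concerns classes of supports, and says nothing about testing one given support.

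Our conditions are equivalent to finite sets of statements of the form "if these outcomes are all possible, then some two of the named values coincide". The condition of [4] specifies which two coincide. We do not know whether validity is decidable for conditions of that narrower form. Nor have we determined the least alphabet for undecidability when $Z$ need not be a function of $(X,Y)$.

## Appendix: Proofs for Results

### Proof of lemma 4

For any distribution on the gate, Gibbs' inequality gives
$$H(Z|X)+H(Z|Y)\le \mathbb E[-\log q_X(Z)q_Y(Z)]\le \mathbb E[-\log w(Z)].$$
The infimum of the right side over $w$ is $H(Z)$. Now apply (1). ∎

### Proof of lemma 5

For an edge of colour $z$ from $v$ to a child $u$, put
$$q_v(z)=\frac{w(z)}{1-\rho_u},\qquad q_u(z)=1-\rho_u.\tag{5}$$
If the stated inequalities hold, this is a certificate.

Otherwise, take a vertex $v$ at which they first fail as we ascend from the leaves, and pass to the subtree rooted at $v$. If $\rho_v=1$, then $v$ was not the root, and we keep its parent as an extra leaf. In both cases we obtain a subtree with $\rho_v>1$ at its root and $\rho<1$ elsewhere.

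Define $q$ by (5), and divide it by $\rho_v$ at the root. Each vertex now carries a positive probability vector on its edges. As the graph is a tree, there is a distribution on the edges which has these conditional laws. For this distribution,
$$H(Z|X)+H(Z|Y)=\mathbb E[-\log w(Z)]+P(\text{the edge meets }v)\log\rho_v>H(Z).$$

Finally, pushing a distribution along a homomorphism replaces $X$ and $Y$ by functions of themselves, possibly exchanged. This cannot increase the right side of (1). ∎

### Proof of lemma 7

We have $1-R(\xi)=a(1-b\xi)/(a+d)>0$. Applying $f_a,f_c,f_b,f_d$ in turn to $R(\xi)$ gives
$$\frac{a+d}{1-b\xi},\qquad \frac{c(1-b\xi)}{b+c-b\xi},\qquad \frac{b+c-b\xi}{1-\xi+c\xi},\qquad \frac{d(1-\xi+c\xi)}{(a+d)(1-\xi)}.$$
The first three lie in $(0,1)$, and the last is $R(\Psi(\xi))$. The sum of the first and third is strictly increasing in $\xi$ and equals $1$ at $\xi=0$.

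Also $f_{bc}(0)=b/(1-c)<1$ and $f_{ba}(0)=b/(1-a)<1$, whence
$$f_{dbc}(0)=\frac{d(1-c)}{a+d}=R(-t),\qquad f_{dba}(0)=\frac{d(1-a)}{c+d}=R(\theta-t).\qquad∎$$

### Proof of lemma 9

Direct the path of each arc away from its node, and direct both sides of the loop from $r$ to $o$. Put $\rho_v=R(\bar\xi_v)$ at each node, define $\rho$ at the other vertices by (2), and define $q$ by (5). This is consistent because all edges entering a node have colour $a$.

The product condition holds with equality. The sum of $q_v$ is $1$ except at nodes and at $r$. At a node it is at most $1$ by lemma 7, since $R$ is affine and increasing and $\theta<1$. At $r$ it is at most $1$ when $\bar\xi_o\le0$. Lemma 4 gives the first claim.

For the second, unfold the directed graph from $r$ into a finite tree, which maps to $\Omega(N)$. By lemma 7, $\rho=R(\xi_v)$ at each copy of a node $v$, and $\rho_r>1$. Apply lemma 5. ∎

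### Proof of lemma 11

If $t\ge\frac12$ then $A\le0$, and induction on $m$ gives $\bar\xi^{(m)}_v\le0$ at every node which the walk can visit.

Let $t<\frac12$. Then $\Psi$ is an increasing convex map of $(-\infty,1-t]$ to itself, and so are its iterates. Apply Jensen's inequality to (3) at each step of the walk. Reaching $G$ after $n$ links contributes at most $\Psi^n(A)$, taking a stub contributes $-B_n$, and surviving for $m$ links contributes $\Psi^m(-t)<0$. Hence
$$\bar\xi_o^{(m)}\le\sum_{n<m}\big(P_n^+\Psi^n(A)-P_n^-B_n\big).$$
From $1/\Psi(\xi)=(1/\xi-1)/t$ we obtain
$$\frac{t^n}{\Psi^n(A)}\ge\frac1A-\frac1{1-t},\qquad \frac{t^n}{B_n}\le\frac1t+\frac1{1-t}.$$
Since $1/A-1/t=4/(1-2t)>2/(1-t)$, it follows that $\Psi^n(A)\le B_n$. Finally $B_{n+1}=tB_n/(1+B_n)\le B_n/2$, and we let $m\to\infty$. ∎

### Proof of theorem 12

Let the program have length $n$. Suppose its bias is never positive, and apply lemma 11 with $G=\{\oplus\}$, using (4). The only possible positive term is $P_n^+=P(\oplus)$, and $P_n^-=P(\ominus)$. Thus $\bar\xi_o\le0$ for every weighting, and lemma 9 applies.

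Suppose instead that the bias is positive at some $\pi$, which we may take strictly positive. Put $b=d=\varepsilon$ and $c=\varepsilon^2$, and let $\varepsilon\to0$. Then $t\to0$ and $\theta\to1$, so
$$\frac{\xi_\oplus}{t}=\sum_i\frac{\pi_i}{1+t-\theta(1-\pi_i)}-1\to1,\qquad \frac{\xi_\odot}{t}\to0,\qquad\frac{\xi_\ominus}{t}=-1.$$
By induction over the layers, $\xi_o/t^{n+1}$ tends to the bias. Hence $\xi_o>0$ for small $\varepsilon$, and lemma 9 applies again. ∎

### Proof of theorem 13

An instance of Post's correspondence problem is a finite list of pairs of strings over the digits $\{1,2\}$. A word $\mathbf j=j_1\cdots j_n$ of indices gives two concatenations, which we read as decimal numbers $\alpha$ and $\beta$. A solution is a non-empty word with $\alpha=\beta$. The existence of a solution is undecidable [10].

**Step 1: the programs.** We use the classical encoding of this problem by probabilistic automata [11], [12]. Following von Neumann [13], we remove the dependence on $\pi$ by using strings with equally many zeros and ones, which we call balanced.

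Let $e_1,\dots,e_7$ be the standard row vectors of $\mathbb Z^7$. Represent the empty word by $e_1$, and any other word by $(0,1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2)$. Appending $j$ multiplies this vector by an integer matrix $M_j$. With $\gamma=(0,1,0,0,-1,2,-1)^{\mathsf T}$, the number
$$\Phi(\mathbf j)=e_1M_{j_1}\cdots M_{j_n}\gamma$$
is $0$ for the empty word and $1-(\alpha-\beta)^2$ otherwise. It is positive exactly for solutions.

The **states** are $s=-7,\dots,7$. Put $e_{-s}=-e_s$ and $e_0=0$. For large enough $\ell\geq1$ we can compute, for all $s$ and $j$, a surjection $\delta_{s,j}$ from $\{0,1\}^{2\ell}$ to the states and a map $\delta_s:\{0,1\}^{2\ell}\to\{-1,0,1\}$, both vanishing on unbalanced strings, such that
$$\sum_\sigma e_{\delta_{s,j}(\sigma)}=e_sM_j,\qquad \sum_\sigma\delta_s(\sigma)=e_s\gamma .$$
Surjectivity is obtained by sending one extra balanced string to each non-zero state, which does not change the sum.

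Put $L=18+2\ell$. The program $N_{\mathbf j}$ has **stages** $0,\dots,n$. The last stage reads $5L$ bits and each other stage reads $L$. Stage $0$ has a block for state $1$, and each later stage has a block for every state. The nodes of a block for $s$ are the bit strings shorter than the stage, with two strings identified if they differ only in positions $2,\dots,s+10$. The empty string is the **entry** of the block, and links append a bit. Complete strings lead out of the block as follows.

- In stage $h<n$, a string leads to the entry for $\delta_{s,j_{h+1}}(\sigma)$ in the next stage, where $\sigma$ consists of its bits $19,\dots,L$.
- In stage $n$, a string ending in $(01)^{2L}$ leads to $\oplus$, $\odot$ or $\ominus$ according as $\delta_s(\sigma)$ is $1$, $0$ or $-1$. All other strings lead to $\odot$.

The bias is $(\pi_0\pi_1)^{(n+1)\ell+2L}\,\Phi(\mathbf j)$. By theorem 12, $\Omega(N_{\mathbf j})$ is not redundant when $\mathbf j$ is a solution. For any other word, the proof of that theorem gives $\bar\xi_o\le0$ in $N_{\mathbf j}$.

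Call a node with two links **plain** if their targets coincide, and a **fork** otherwise. The **tag** of $s$ is a route through a fork, then $s+9\ge2$ plain nodes, then a fork. In $N_{\mathbf j}$ this tag begins exactly at the entries for $s$. Indeed, the only other plain nodes are $\odot$ and nodes in the last layer of a block. Two of these are consecutive only when the second is $\odot$, which is not followed by a fork.

**Step 2: the condition.** Let $K=2^{10L}$. Let $\mathcal F$ list, up to relabelling, the systems with at most $120K$ outcomes which embed in no $\Omega(N_{\mathbf j})$.

This list is computable. A set of $k$ outcomes uses at most $k$ stages. After keeping the first and last stages, each run of unused stages can be shortened to one. It therefore suffices to try words of length at most $2k+3$.

Every $\Omega(N_{\mathbf j})$ satisfies $\mathcal F$, so $\mathcal F$ is invalid if there is a solution. It remains to prove the following.

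> **Claim.** If $\Omega$ satisfies $\mathcal F$ and there is no solution of length at most $|\Omega|$, then $\Omega$ is redundant.

Any $\Omega$ satisfying $\mathcal F$ is a gate with at most five colours. Its colours can be given distinct names from $a,b,c,0,1$ so that:

$(*)$ any set of at most $K$ outcomes embeds, preserving colours, in some $\Omega(N_{\mathbf j})$.

Otherwise, choose a failing set for each of the at most $120$ namings. Their union embeds in some $\Omega(N_{\mathbf j})$, and the colour map of this embedding extends to a naming, a contradiction.

**Step 3: completing $\Omega$ to a network.** Call an $X$-vertex of $\Omega$ a node if its palette avoids $b$ and $c$. Group the edges into **threads**, two edges being in the same thread if they are connected through vertices which are not nodes.

By $(*)$, each thread is a subpath of a link, stub, hook or loop, and no node has two edges with the same bit. The nodes of a thread lie exactly where the full path has nodes. The only possible exception is a single $a$-edge from a hook, and we regard that as the end of a link.

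There is at most one $Y$-vertex $r$ with palette $\{a,b\}$. Using new vertices, we extend the threads as follows.

- The thread through $r$ becomes a loop, whose node is the start $o$. If the thread already has four edges, it is closed by $(*)$.
- A thread which contains a bit, and is not a whole link or hook, becomes a stub.
- Every remaining incomplete thread becomes a link or hook leaving a new node.

Fill all missing arcs with stubs. If $r$ does not exist, add a new start with two stubs and a loop. We obtain a network $N$ with $\Omega\subseteq\Omega(N)$. By lemma 9 it suffices to show $\bar\xi_o\le0$. This is clear for a new start, so assume that $r$ exists.

Every link and hook reachable from $o$ lies wholly in $\Omega$. Write $v\sigma$ for the node reached from $v$ by the string $\sigma$, defined when all the arcs used are links. We say that $o\sigma$ has depth $|\sigma|$, allowing a node to have several depths.

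The **window** of a reachable node $v$ consists of the links and hooks leaving the nodes $v\sigma$ with $|\sigma|\le9L$. It has at most $2^{9L+4}\le K-2$ outcomes. By $(*)$ it embeds in some $N_{\mathbf j}$, injectively on nodes and preserving links, hooks and their bits. By including the two edges at $r$, we can embed the window of $o$ so that the start goes to the start.

**Step 4: the network follows a program past its first gap.** If every $o\sigma$ is defined, no hook is reachable, and lemma 11 with $G=\varnothing$ gives $\bar\xi_o\le0$. Otherwise let $J$ be the least depth of a node having an arc which is not a link. A shortest route to such a node repeats no link, so $J\le|\Omega|$.

Say that $N$ **follows** $\mathbf j$ to depth $D$ if, whenever $|\sigma|=|\sigma'|\le D$ and $o\sigma,o\sigma'$ are defined in $N$:

- they are defined in $N_{\mathbf j}$;
- they coincide in $N$ if and only if they coincide in $N_{\mathbf j}$;
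- each hook at $o\sigma$ in $N$ is also a hook at $o\sigma$ in $N_{\mathbf j}$.

No route in $N_{\mathbf j}$ has $(|\mathbf j|+5)L+2$ links. Following $\mathbf j$ to that depth thus means following it to every depth.

We show by induction that $N$ follows some word to depth $(h+8)L$, whenever $h=0$ or $(h+1)L\le J$. For $h=0$, use the window of $o$.

Let $h\ge1$ with $(h+1)L\le J$, and suppose that $N$ follows $\mathbf j$ to depth $(h+7)L$. If $|\mathbf j|<h$, it follows $\mathbf j$ to every depth. Otherwise the nodes of $N$ at depth $hL$ are fifteen nodes $u_s$, corresponding to the entries of stage $h$. Fix a node $v$ at depth $(h-1)L$. By surjectivity of the maps $\delta_{s,j}$, each $u_s$ is reached from $v$ in $L$ steps. Since $(h+1)L\le J$, the whole tag of $s$ is present at $u_s$.

Embed the window of $v$ in some $N_{\mathbf j'}$. Tags are preserved, so each $u_s$ goes to an entry for $s$. These entries all lie $L$ layers after the image of $v$, and so belong to one stage $h'\ge1$. Form a word from the first $h$ letters of $\mathbf j$, followed by the letters of $\mathbf j'$ after its first $h'$. The window covers $8L$ steps from every $u_s$, so $N$ follows this word to depth $(h+8)L$.

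This completes the induction. The largest admissible $h$ has $(h+2)L>J$, so $N$ follows some word $\mathbf j$ to depth $J+6L$.

**Step 5: the sign.** We use a comparison. Suppose that each string defined from a node $v$ is also defined from a node $v'$ of another network, and that each hook at $v\sigma$ is a hook at $v'\sigma$. Then $\bar\xi_v\le\bar\xi_{v'}$. This follows by induction on the iterates, because a stub has the least upper value of any arc.

*Case 1: $|\mathbf j|L\le J$.* Then $N$ follows $\mathbf j$ to every depth. Since $|\mathbf j|\le|\Omega|$, this word is not a solution. Comparison with $N_{\mathbf j}$ gives $\bar\xi_o\le0$.

*Case 2: $|\mathbf j|L>J$.* The hooks of $N_{\mathbf j}$ have depth $(|\mathbf j|+5)L+1$, so $N$ has no hook at depth $J+5L+1$ or less. Let $G$ be the set of reachable nodes with a link to a node carrying a hook. Every route from $o$ to a hook meets $G$. An embedding of the window of $v\in G$ sends $v$ to $\oplus$, so $\bar\xi_v\le A$ by comparison and (4). Thus lemma 11 applies, and we may assume $t<\frac12$. Put $\mu=\min(\pi_0,\pi_1)$.

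We have $P_n^+=0$ for $n\le J+5L$. If the walk reaches $G$ later, consider the window of the node visited $4L$ steps earlier. Its embedding shows that the last $4L$ bits were $(01)^{2L}$. Hence $P_n^+\le\mu^{2L}$ for all $n$.

Some node at depth $J$ has a stub. Put $J'=\max(0,\lfloor J/L\rfloor-1)L$, so that $J-J'<2L$. In $N_{\mathbf j}$, every node at depth $J$ is reached from every node at depth $J'$. The same holds in $N$, which follows $\mathbf j$ and has only links before depth $J$. Hence $P_J^-\ge\mu^{2L}$, and
$$\bar\xi_o\le\mu^{2L}\Big(\sum_{n>J}B_n-B_J\Big)\le0 .$$

This proves the claim. Thus $\mathcal F$ is valid if and only if the instance has no solution. ∎

### Proof of corollary 14

By continuity, an invalid condition has a counterexample with rational probabilities. The sign of its co-information can be found by comparing two integers. The invalid conditions are therefore recursively enumerable, and by theorem 13 the valid ones are not.

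By the claim in step 2, a computable bound on the size of counterexamples would give a computable bound on the shortest solution of Post's problem, which is impossible. ∎

### Proof of theorem 16

**The listed trees are not redundant.** We use lemma 5. For $aba$, rooted at an inner vertex, $\rho=a+b/(1-a)$ exceeds $1$ when $a$ and $b$ are near $\frac12$.

Root $U_n$ after its initial $ba$, and $V_n,V_n',V_n''$ after their initial $abca$. By lemma 7, the part to the right of the root contributes $R(\xi)$ with $\xi=\Psi^n(\eta)$, where $R(\eta)$ is the contribution of the piece after $(dbca)^n$. For $V'_n$ this is $d(b+d)/(d+bc)$, and for $V''_n$ it is $b+d$. Thus
$$\eta=\theta-t\ \text{ for }U_n,V_n,\qquad \eta=\frac{d}{d+bc}\Big(1-t-\frac ca\Big)\ \text{ for }V_n',\qquad \eta=1-t\ \text{ for }V_n''.$$
The part to the left contributes $a/(1-b)$ for $U_n$, and $a(c+d)/(d+ac)$ for the others. The inequality at the root becomes, respectively,
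$$\xi\le\frac{c}{b(1-b)}\qquad\text{and}\qquad\xi\le\frac{d}{d+ac}.\tag{6}$$

For $U_n$ take $a=b=\varepsilon$ and $c=\varepsilon^2/2$. For $V_n'$ and $V_n''$ take $c=\varepsilon$, $d=\varepsilon^2$ and $b=2\varepsilon^3$. In each case $t$, $\eta$ and $\xi$ tend to $\frac12$ as $\varepsilon\to0$, while the relevant bound in (6) tends to $0$.

In contrast, $V_n$ is redundant. We have $\Psi(\xi)\le\max(0,\xi)$ whenever $\xi\le\max(0,1-t)$, so for $V_n$ we get $\xi\le\max(0,\theta-t)\le d/(c+d)$, and (6) holds.

At the centres of $S_1$ and $S_2$, recursion (2) has positive denominators and gives, for every weighting,
$$a+\frac{c(1-a)}{c+d}+\frac{d(1-a)}{c+d}=1\qquad\text{and}\qquad a+\frac{c}{1-b}+\frac{d+ab}{1-b}=1.$$
So these trees are redundant, and cease to be so when an edge is added. For $S_3$, the weights $a=c=d=\frac3{10}$ and $b=\frac1{10}$ give $\frac3{10}+\frac13+\frac{19}{50}>1$.

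By lemma 5, no listed tree maps to a redundant gate.

**A tree $T$ containing no listed tree is redundant.** In particular $T$ has no path of the form $xyx$ or $xyzxy$, the latter being $U_0$. Adjacent palettes therefore share only one colour. Call a vertex **defective** if two of its neighbours have a common colour. These neighbours are then not leaves.

Suppose that no $Y$-vertex is defective, and let $w(x)$ be the weight of the palette of $x$. For each edge $(x,y,z)$ put $q_x(z)=w(z)/w(x)$ and $q_y(z)=w(x)$. This is a certificate. The same argument applies if no $X$-vertex is defective.

Otherwise take a shortest path $v_0,\dots,v_D$ between defective vertices on opposite sides. Then $D$ is odd, no interior vertex is defective, and each $v_i$ has degree $2$ or $3$.

Suppose first that every $v_i$ has degree $2$. Extend the path by two edges at each end so as to display the two defects. In the resulting word, the first and fourth letters agree, as do the last and fourth last, while any other four consecutive letters are distinct. Up to renaming, the word is $U_n$ if $D=4n+1$ and $V_n$ if $D=4n+3$. The first is excluded.

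Reversing $V_n$ only exchanges $c$ and $d$. So if $T\neq V_n$, we may assume that $T$ has a further edge at one of the last two vertices of $V_n$. Any colour other than $c$ creates $xyx$ or $xyzxy$, and $c$ creates $V_n'$ or $V_n''$. Hence $T=V_n$, which is redundant.

Suppose next that some $v_i$ has degree $3$. Its palette meets every palette of size at least $2$. If $D\ge3$, this makes an interior vertex defective, so $D=1$. We may assume that $v_0$ has palette $\{a,c,d\}$ and that $v_0v_1$ has colour $d$.

Each neighbour of $v_0$ which is not a leaf continues by $b$ alone. As $v_1$ is defective, we may assume that its branch begins $dba$. The $a$-neighbour of $v_0$ is then a leaf, since $badba$ is excluded. As $v_0$ is defective, $T$ contains $(a;cb;dba)$.

Avoiding $xyx$ and $xyzxy$, the second branch can grow only by $a$, which gives $S_1$. The third can grow only at its end, first by $c$ and then by $b$ or $d$, which gives $S_2$ or $S_3$. Hence $T$ is $S_1$ or a subtree of $S_2$, and is redundant.

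**From trees to gates.** Suppose that no listed tree maps to the gate $\Omega$. By the above, every tree mapping to $\Omega$ is redundant. Fix a weighting. For a colour $z$ at a vertex $v$, let $m_v(z)$ be the supremum of $\rho$ at the root, over the trees mapping to $\Omega$ whose root goes to $v$ and has a single edge, of colour $z$. Put
$$\bar m_v(z)=1-\sum_{z'\ne z}m_v(z').$$
Joining trees at their roots and using lemma 5 and (2), we obtain
$$w(z)\le m_v(z)\le\bar m_v(z),\qquad m_v(z)\,\bar m_u(z)\ge w(z)\ \text{ for each edge } vu \text{ of colour } z.\tag{7}$$

Call $z$ **active** at $v$ if a $z$-edge joins $v$ to a vertex with at least two colours. An inactive colour has $m_v(z)=w(z)$.

At a vertex with one colour put $q_v=1$. At any other vertex put $q_v(z)=w(z)$ for inactive $z$, and for active $z$ put
$$q_v(z)=\bar m_v(z),\qquad \sqrt{m_v(z)\bar m_v(z)},\qquad\text{or}\qquad m_v(z),$$
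according as $v$ has one, two, or more active colours. Each sum $\sum_z q_v(z)$ is at most $1$. For two active colours this follows from the inequality of arithmetic and geometric means.

By (7), the product condition holds on an edge if one end has a single colour, or if both ends have at most two active colours. In the remaining case, an end $v$ has at least three active colours and the other end $u$ has at least two colours. Since no $xyx$ maps to $\Omega$, the palette of $v$ omits one colour, say $b$, and $u$ has palette $\{z,b\}$. Since no $xyzxy$ maps to $\Omega$, the colour $b$ is inactive at $u$. Thus $q_v(z)q_u(z)=m_v(z)\bar m_u(z)\ge w(z)$, and lemma 4 applies. ∎

### Proof of theorem 17

Suppose that a counterexample exists. By theorem 16, some listed tree $T$ maps to a gate $\Omega$ satisfying $\mathcal F$. Choose such a pair with $T$ as small as possible, and replace $\Omega$ by the image of $T$. We claim that if $T$ is $U_n$, $V_n'$ or $V_n''$, then $n<9k+17$.

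Suppose otherwise. The vertices of the part $(dbca)^n$ have distinct images. Indeed, if two at distance $0 \bmod 4$ had the same image, we could cut out the part between them and reduce $n$. If two at distance $2\bmod4$ had the same image, it would have all four colours and a neighbour with at least two, so a path $xyx$ would map to $\Omega$. Vertices at odd distance go to opposite sides.

The tree has at most eight other vertices. Hence some stretch of at least $k+1$ consecutive periods has no interior vertex meeting any other edge of $\Omega$. Shorten this stretch by one period. The result is a gate $\Omega'$ which is an image of the corresponding tree with $n-1$ periods.

Any set of at most $k$ outcomes of $\Omega'$ misses an edge of the shortened stretch, and therefore embeds in $\Omega$. So $\Omega'$ satisfies $\mathcal F$, contradicting the choice of $T$.

It thus suffices to take the listed trees with $n<9k+17$, together with the finitely many others, and to test whether any gate which is an image of one of them satisfies $\mathcal F$. These gates have $O(k)$ outcomes. ∎
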